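# Explicit Runge–Kutta Methods with Logarithmically Many Stages Follow Regular Sliding Modes to Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discontinuous update laws such as hybrid steepest descent chatter when they are discretized explicitly. The known remedies need the switching functions or an implicit solver. This paper shows that a suitable explicit Runge–Kutta tableau is enough on *regular* sliding modes, which attract at a speed bounded away from zero and have a unique, Lipschitz sliding velocity. Their codimension is arbitrary. For a small step $h$, a start close to the sliding manifold and a tolerance $\varepsilon\le h^2$, the tableau reproduces the chattering-free implicit step within $\varepsilon$ using $O(\log^2(1/\varepsilon)/\log(1/h))$ stages. It needs only an upper bound on a condition number. For the implicit Euler step, this count is optimal among tableaux that work in all dimensions. On smooth regular sliding arcs, every order $p\ge2$ is attained with $O(\log(1/h))$ stages, and this is also optimal. No high order is claimed across changes of mode. For convex programs with a nondegenerate solution, a rescaled hybrid steepest descent law then converges linearly to any prescribed accuracy at a fixed sampling period.

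*Key words:* Sliding modes, Chattering, Runge–Kutta methods, Real-time optimization, Hybrid systems.

## 1 Introduction

A discontinuous vector field can enforce a constraint without computing the force needed to do so. The state is pushed toward a manifold from all sides and slides along it. This mechanism is used in several areas:

- **Real-time optimization.** The hybrid steepest descent law of Gerard, De Schutter and Verhaegen [11] descends the cost at feasible points and the violated constraints elsewhere. Sliding replaces both the projection and the dual variables. Polyak's switching method [16] is a discrete relative.
- **Sliding mode control** [20]. Relay feedback holds an output at zero despite disturbances.
- **Nonsmooth mechanics** [1]. Sticking under dry friction is a sliding mode.

Three kinds of numerical schemes are available for such systems:

- **Explicit time stepping** only evaluates the field. It converges under weak conditions [8], [18]. On sliding modes, however, the known guarantees are of order at most one, and the state oscillates with an amplitude proportional to the step [10].
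- **Implicit time stepping** removes the oscillation [2] and can be of high order on smooth arcs [14]. It solves a generalized equation at each step.
- **Event-driven integration** is of high order too [7], [17]. It needs the switching functions and the smooth pieces of the field separately.

Only the first kind preserves the simplicity of a hybrid law. The authors of [11] use Euler's method. They expect any sampling technique to cause meandering along the boundary and oscillation at the optimum, and they leave other discretizations for later study. Their remedy, smoothing the switch, costs accuracy. More recently, Upadhyay, Moon and Hashemi [19] asked whether switching methods can profit from smooth data, and turned to implicit steps for that purpose.

This paper stays within the first kind. Our schemes are explicit Runge–Kutta methods with nonnegative weights and bounded coefficients, applied to the field as a black box. They contain no test, inner product or matrix inversion. On regular sliding modes, defined in Section 2, they have the following properties.

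- They reproduce the implicit step within $\varepsilon$ at a cost polylogarithmic in $1/\varepsilon$ (Theorem 2).
- They follow a smooth sliding arc within $\delta$ using $O(\delta^{-1/p}\log(1/\delta))$ evaluations, for any $p$ (Theorem 3). Euler's method needs on the order of $1/\delta$.
- For the implicit Euler step, and for each fixed order $p\ge2$, their stage counts are optimal up to a constant factor (Theorem 4).

To our knowledge, no explicit black-box time-stepping scheme was known to exceed order one on general sliding modes.

Several ingredients are borrowed. Geometrically decreasing steps come from the subgradient methods of Shor and Goffin [12]. Encoding a number by sign decisions with geometric weights is the principle of the beta-encoder [4]. The closest work is that of Davis and Jiang [6], who cancel the normal component of a subgradient geometrically by probing across an active manifold. Their method minimizes a function, and it uses function values and adaptive weights. Here the weights are fixed in advance and the field need not be a gradient. Our outer iteration resembles the simplified Newton iterations for index-two systems [13], and one lower bound adapts the chain construction of [15].

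Section 2 states the assumptions. Section 3 constructs and analyzes the schemes. Section 4 applies them to convex programs, and Section 5 works out an example.

## 2 Problem formulation

Consider the system
$$\dot x=F(x),\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is defined everywhere and locally bounded. Solutions are those of $\dot x\in K[F](x)$, where
$$K[F](x)=\bigcap_{\delta>0}\overline{\mathrm{co}}\,\{F(y):|y-x|<\delta\}.$$
Null sets are not discarded, since a numerical method may evaluate $F$ on them. For the piecewise smooth fields of Section 3.1, this is Filippov's set [9].

Let $U$ be open and $\Lambda\ge1$. Let $\sigma:U\to\mathbb R^m$ have Jacobian $G$, and put $M=\sigma^{-1}(0)$.

**Assumption 1 (unique sliding velocity)** There are maps $B:U\to\mathbb R^{n\times m}$ and $f:U\to\mathbb R^n$ with $GB=I$ and $Gf=0$ such that, with $Q=BG$ and $P=I-Q$,
$$|P(x)F(x)-f(x)|\le\Lambda|\sigma(x)|\qquad(x\in U).$$
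On $U$, the maps $F,G,B,Q,f$ are bounded by $\Lambda$, and $G,B,Q,f$ are $\Lambda$-Lipschitz.

**Assumption 2 (attraction)** There is a function $W$ on $\mathbb R^m$, positively homogeneous of degree one and differentiable away from $0$, such that
$$\nabla W(\sigma(x))^TG(x)F(x)\le-1\qquad(x\in U\setminus M).$$
Moreover $|z|/\Lambda\le W(z)\le\Lambda|z|$, and on the unit sphere $\nabla W$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz.

The case $m=0$ is allowed and means that $F$ is Lipschitz. For subgradient fields, the two assumptions are analogues of the strong (a)-regularity and aiming conditions of [5].

**Definition** A manifold is a *regular sliding manifold* if, near each of its points, it is the set $M$ of data satisfying Assumptions 1 and 2.

By Assumption 1,
$$P(y)c=f(y)\qquad\text{for all }y\in M,\ c\in K[F](y).\tag{2}$$
Thus $f(y)$ is the only possible tangent vector in $K[F](y)$. Lemma 4 will show that it belongs to this set, so the sliding motion is $\dot y=f(y)$.

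We write $U_0$ for the set of points whose closed ball of radius $1/\Lambda$ lies in $U$. The set $U_1$ is defined in the same way with radius $1/(2\Lambda)$. Any given point of $U$ is interior to $U_0$ once $\Lambda$ is large enough.

Let $A$ be the matrix of the $k$-stage Radau IIA method, with nodes $0<\xi_1<\dots<\xi_k=1$. We use the following facts [13, Section IV.5]. The matrix $A$ is invertible, its last row is positive with sum one, and
$$\sum_lA_{il}\,\pi(\xi_l)=\int_0^{\xi_i}\pi(t)\,dt\quad\text{for polynomials $\pi$ of degree less than }k.\tag{3}$$
The case $k=1$ is the implicit Euler method.

**Definition** [2], [14] An *implicit step* from $x$ is a solution of
$$Y_i=x+h\sum_{l=1}^kA_{il}c_l,\qquad c_i\in K[F](Y_i),\qquad i=1,\dots,k.\tag{4}$$
Its result is $Y_k$. We call the step *sliding* if every $Y_i$ lies in $M$.

**Definition** An *explicit Runge–Kutta method* with $s$ stages computes
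$$Z_i=x+h\sum_{l<i}\alpha_{il}F(Z_l)\quad(i=1,\dots,s),\qquad x^+=x+h\sum_{i=1}^s\beta_iF(Z_i).\tag{5}$$
Its tableau $(\alpha,\beta)$ is fixed before $F$ is evaluated. It may depend on $h$ and on the required accuracy.

We look for tableaux such that:

- the result is within a prescribed $\varepsilon$ of the sliding implicit step, and hence of $M$;
- the number of stages is as small as possible;
- the increment $(x^+-x)/h$ is always a convex combination of values of $F$ within $O(h)$ of $x$, even where the assumptions fail.

## 3 Explicit Runge–Kutta solution

Fix an integer $L\ge2$ and set $\theta=1/L$, $\rho=1-\theta$. For $0<\tau\le1/2$, let $N$ be the least integer with $\rho^N\le\tau$. Then $N\le2L\ln(1/\tau)$. The method is assembled from two blocks.

The **landing block** takes Euler steps of decreasing length from $y_0=y$:
$$y_{j+1}=y_j+\tau\theta\rho^jF(y_j)\quad(0\le j<3N),\qquad\mathcal L_\tau(y)=y_{3N}.\tag{6}$$

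The **selection block** receives a point $a$ and a target velocity $c$. Starting from $S_0=0$, it computes
$$Z_j=a+\tau^3\rho^{-j}S_j,\qquad S_{j+1}=S_j+\theta\rho^j\big(F(Z_j)-c\big)\qquad(0\le j<N)\tag{7}$$
and returns
$$\mathcal S_\tau(a,c)=\sum_{j<N}\frac{\theta\rho^j}{1-\rho^N}F(Z_j)=c+\frac{S_N}{1-\rho^N}.\tag{8}$$

The probe $Z_j$ is displaced from $a$ in the direction of the error $S_j$ accumulated so far. Since $M$ attracts, the field at the probe opposes the normal part of that error. The discontinuity therefore generates the right convex combination by itself, one digit at a time.

The **complete step** $\Psi_{h,\varepsilon}(x)$ is defined for $h\le1/2$ and $0<\varepsilon\le h^2$. Put $\tau_r=h^{1+r/2}$ and let $R$ be the least integer with $\tau_R\le\varepsilon$. Start from $Y_i^0=x$ for $i=1,\dots,k$. For $r=0,\dots,R-1$, compute
$$\begin{aligned}
a_i&=\mathcal L_{\tau_r}(Y_i^r), & c_i&=\frac1h\sum_l(A^{-1})_{il}(a_l-x),\\
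V_i&=\mathcal S_{\tau_r}(a_i,c_i), & Y_i^{r+1}&=x+h\sum_lA_{il}V_l.
\end{aligned}\tag{9}$$
The result is $\Psi_{h,\varepsilon}(x)=Y_k^R$. The entries of $A^{-1}$ are precomputed constants, and only $O(k)$ vectors are stored. Below, $\|A\|$ is the largest absolute row sum.

**Lemma 1** *The map $\Psi_{h,\varepsilon}$ has the form (5), with a tableau depending only on $k,L,h,\varepsilon$, and*
$$s\le16kL\,\frac{\ln^2(1/\varepsilon)}{\ln(1/h)}.\tag{10}$$
*Its weights are nonnegative with sum one, and $\sum_l|\alpha_{il}|\le\bar\alpha:=(\|A\|+1)(\|A^{-1}\|+1)+1$.*

**Proof** Every evaluation point is $x$ plus a fixed linear combination of earlier values of $F$. Each $V_i$ is a convex combination of such values, and so is $(Y_k^R-x)/h$.

The sum of the absolute coefficients is at most $\|A\|$ for $(Y_i^r-x)/h$. Landing adds at most $\tau_r/h\le1$. For $S_j$, the sum is at most $1+\|A^{-1}\|(\|A\|+1)$. Since $\tau_r^3\rho^{-j}\le\tau_r^2\le h$ for $j<N$, the bound $\bar\alpha$ follows.

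Finally $R\le2\ln(1/\varepsilon)/\ln(1/h)$, and each pass through (9) uses $4kN\le8kL\ln(1/\varepsilon)$ evaluations. ∎

In particular, if $|F|\le\Lambda$ on the ball of radius $\bar\alpha\Lambda h$ about $x$, then all stages lie in that ball.

### 3.1 Sliding modes covered by the assumptions

For piecewise smooth systems, regularity follows from first-order attraction and uniqueness of Filippov's velocity.

We use the converse Lyapunov theorem for homogeneous inclusions [3] in the following form. Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values, and let $\mathcal F(tz)=\mathcal F(z)$ for $t>0$. Suppose that the origin is strongly asymptotically stable for $\dot z\in\mathcal F(z)$. Then there is a positive definite $W$, homogeneous of degree one and smooth away from $0$, with $\nabla W(z)^Tu\le-2$ for all $z\ne0$ and $u\in\mathcal F(z)$.

**Theorem 1** *Let $\sigma$ be $C^2$, with $\sigma(y_0)=0$ and $G(y_0)$ of rank $m$. Let $f_\omega$, $\omega\in\{-1,1\}^m$, be $C^1$ fields, and let $F(x)\in\mathrm{co}\{f_\omega(x):\omega_i\sigma_i(x)\ge0\ \forall i\}$. Suppose that*

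*(a) the origin is strongly asymptotically stable for $\dot z\in\mathrm{co}\{G(y_0)f_\omega(y_0):\omega_iz_i\ge0\ \forall i\}$;*

*(b) for $y\in M$ near $y_0$, the set $K[F](y)=\mathrm{co}\{f_\omega(y)\}$ contains only one tangent vector.*

*Then Assumptions 1 and 2 hold near $y_0$. If $\sigma$ is $C^{p+1}$ and the $f_\omega$ are $C^p$, then $f$ is $C^p$.*

**Proof** Take $W$ from the converse theorem. By continuity, $\nabla W(z)^TG(y)f_\omega(y)\le-1$ for all $y$ near $y_0$ and all $z\ne0$ in the closed orthant $\omega$. This gives Assumption 2.

Every $\nu\ne0$ is a positive multiple of some $\nabla W(z)$, as one sees by maximizing $\nu^Tz$ over $\{W\le1\}$. Hence $0$ is interior to $G(y)K[F](y)$ for $y\in M$ near $y_0$. Therefore $\ker G(y)$ meets the relative interior of $K[F](y)$, and the intersection has dimension $\dim K[F](y)-m$. By (b), $\dim K[F](y)=m$.

Choose $\omega^0,\dots,\omega^m$ such that the vectors $Gf_{\omega^i}$ are affinely independent at $y_0$. Let $E$ have the columns $f_{\omega^i}-f_{\omega^0}$, and set $B=E(GE)^{-1}$ and $f=Pf_{\omega^0}$. Then $PE=0$. On $M$, every $f_\omega$ lies in $f_{\omega^0}+\mathrm{range}\,E$. Thus the Lipschitz functions $Pf_\omega-f$ vanish on $M$, and they are $O(|\sigma|)$ nearby. ∎

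For one switching surface, both hypotheses follow from the classical condition $Gf_+<0<Gf_-$.

### 3.2 Analysis of the two blocks

Assumptions 1 and 2 are in force in this subsection. All constants are independent of $L$ and of the dimensions.

**Lemma 2** *There is $C_0\ge1$, depending only on $\Lambda$, with the following property. Let $z\in\mathbb R^m$, $0<t\le\delta$ and $|e|\le1/(4\Lambda)$. Let $u$ be a convex combination of vectors $G(y)F(y)$ with $y\in U$ and $|\sigma(y)-z|\le\delta$. Then*
$$W\big(z+t(u+e)\big)\le\max\{W(z)-t/2,\ C_0\delta\}.$$

**Proof** Put $b=\Lambda^2+1$, so that $|u+e|\le b$. If $|z|\le16\Lambda^3b\delta$, the left side is at most $C_0\delta$ with $C_0=\Lambda b(16\Lambda^3+1)$.

Otherwise, let $z'$ lie on the segment from $z$ to $z+t(u+e)$. Both $z'$ and the points $\sigma(y)$ are within $b\delta$ of $z$, so they are nonzero. Homogeneity gives $|\nabla W(\zeta)-\nabla W(z)|\le2\Lambda|\zeta-z|/|z|$ for $\zeta\ne0$. Therefore
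$$|\nabla W(z')-\nabla W(\sigma(y))|\le1/(4\Lambda^2).$$
Assumption 2 yields $\nabla W(z')^T(u+e)\le-1+\frac14+\frac14$. Integrate along the segment. ∎

From now on, $L\ge L_0:=4C_0$.

**Lemma 3** *Let $\tau$ be small enough in terms of $\Lambda$. If $y\in U_1$ and $W(\sigma(y))\le\tau/2$, then $a=\mathcal L_\tau(y)$ satisfies $|a-y|\le\Lambda\tau$ and $|\sigma(a)|\le\Lambda\tau^4$.*

**Proof** The step lengths in (6) sum to less than $\tau$, which gives the first bound. With $t=\tau\theta\rho^j$, we have
$$\sigma(y_{j+1})=\sigma(y_j)+t\big(G(y_j)F(y_j)+O(t)\big).$$
Lemma 2 with $\delta=t$ gives
$$W(\sigma(y_{j+1}))\le\max\{W(\sigma(y_j))-\tau\theta\rho^j/2,\ \tau\rho^j/4\}.$$
Since $\rho\ge1/2$, induction shows that $W(\sigma(y_j))\le\tau\rho^j/2$. It remains to use $\rho^{3N}\le\tau^3$. ∎

**Lemma 4** *Let $\bar c>0$, and let $\tau$ be small enough in terms of $\Lambda$ and $\bar c$. Suppose that $a\in U_1$, $|\sigma(a)|\le\Lambda\tau^4$, $|c|\le\bar c$ and $|G(a)c|\le1/(8\Lambda)$. Then*
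$$\mathcal S_\tau(a,c)=f(a)+Q(a)c+O(\tau),$$
*with a constant depending only on $\Lambda$ and $\bar c$. If $a\in M$, then $f(a)+Q(a)c\in K[F](a)$.*

**Proof** Write $\eta_j=\tau^3\rho^{-j}$ and $z_j=G(a)S_j$. For $j<N$ we have $\rho^j>\tau$, and hence $\eta_j\le\tau^2\le\tau\rho^j$. Inductively, $|S_j|\le\Lambda+\bar c$ and $Z_j=a+O(\tau^2)$ lies in $U$. Taylor's formula gives
$$|\sigma(Z_j)-\eta_jz_j|\le\Lambda\tau^4+O(\eta_j^2)=O(\tau\eta_j\rho^j).$$
Moreover
$$z_{j+1}=z_j+\theta\rho^j\big(G(Z_j)F(Z_j)+e_j\big),\qquad e_j=(G(a)-G(Z_j))F(Z_j)-G(a)c,$$
and $|e_j|\le1/(4\Lambda)$ for small $\tau$.

Apply Lemma 2 with $z=\eta_jz_j$, $t=\eta_j\theta\rho^j$ and $\delta=\eta_j\rho^j/(4C_0)$. After division by $\eta_j$, it reads
$$W(z_{j+1})\le\max\{W(z_j)-\theta\rho^j/2,\ \rho^j/4\}.$$
Since $z_0=0$, it follows that $W(z_j)\le\rho^j/2$. Hence $z_N=O(\tau)$.

Let $V=\mathcal S_\tau(a,c)$. The second expression in (8) gives $Q(a)V=Q(a)c+O(\tau)$. Assumption 1 gives $P(a)F(Z_j)=f(a)+O(\tau^2)$, so the first expression gives $P(a)V=f(a)+O(\tau^2)$. Adding these proves the estimate. For $a\in M$, let $\tau\to0$ to obtain the last claim. ∎

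### 3.3 Agreement with the implicit step and order

**Theorem 2** *Under Assumptions 1 and 2, there are $\kappa,h_0>0$, depending only on $\Lambda$ and $k$, with the following property. Let $L\ge L_0$, $h\le h_0$ and $0<\varepsilon\le h^2$. Let $x\in U_0$ satisfy $|\sigma(x)|\le\kappa h$. Then there is exactly one sliding implicit step $Y^*$ from $x$, and*
$$|\Psi_{h,\varepsilon}(x)-Y_k^*|\le\varepsilon.$$

**Proof** Constants in $O(\cdot)$ depend only on $\Lambda$ and $k$, and $h_0$ is decreased finitely many times. For $Y=(Y_1,\dots,Y_k)$, write $\|Y\|=\max_i|Y_i|$. Functions act on each $Y_i$, the matrix $A$ acts on the index $i$, and $x$ also denotes $(x,\dots,x)$. Put
$$D=2\Lambda(\|A\|+1),\qquad\kappa=\frac1{16\Lambda(1+\|A^{-1}\|)},\qquad\mathcal D=\{Y:\|Y-x\|\le Dh\}.$$

*Step 1: a contraction.* On $\mathcal D$ define $c(Y)=A^{-1}(Y-x)/h$, which is $O(1)$, and
$$\mathcal T(Y)=x+hA\big[f(Y)+Q(Y)c(Y)\big]-B(x)\sigma(Y).\tag{11}$$
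Since $hA[Q(x)c(Y)]=B(x)G(x)(Y-x)$, we also have
$$\mathcal T(Y)=x+hAf(Y)+hA\big[(Q(Y)-Q(x))c(Y)\big]+B(x)\big[G(x)(Y-x)-\sigma(Y)\big].$$
Each of the last three terms has Lipschitz constant $O(h)$ on $\mathcal D$. Also $\|\mathcal T(x)-x\|\le Dh/2$. Thus $\mathcal T$ maps $\mathcal D$ into itself, with Lipschitz constant $O(h)\le1/2$. Let $Y^*$ be its fixed point.

We record one more estimate. If $Y\in\mathcal D$ and $\|\sigma(Y)\|\le h^2$, then $\|G(x)(Y-x)\|\le\kappa h+O(h^2)$. Consequently
$$\|G(Y)c(Y)\|\le\|A^{-1}\|\kappa+O(h)\le1/(8\Lambda).\tag{12}$$

*Step 2: the fixed point is the implicit step.* Put $c^*=c(Y^*)$ and $\zeta=-A^{-1}\sigma(Y^*)/h$. The fixed point equation says
$$P(Y_i^*)c_i^*-f(Y_i^*)=B(x)\zeta_i.$$
Multiplication by $G(Y_i^*)$ annihilates the left side, while $G(Y_i^*)B(x)=I+O(h)$ is invertible. So $\zeta=0$. This means that $Y_i^*\in M$ and $c_i^*=f(Y_i^*)+Q(Y_i^*)c_i^*$. By (12) and Lemma 4, $c_i^*\in K[F](Y_i^*)$.

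Conversely, a sliding implicit step has $|c_i|\le\Lambda$, so it lies in $\mathcal D$. By (2) it is a fixed point of $\mathcal T$. This proves uniqueness.

*Step 3: the explicit iteration.* We show by induction that
$$\|Y^r-Y^*\|\le D\tau_r,\qquad W(\sigma(Y_i^r))\le\tau_r/2\quad\text{for all }i.\tag{13}$$
This holds for $r=0$, because $\tau_0=h$ and $\Lambda\kappa\le1/2$.

Assume (13) for some $r<R$. Lemma 3 gives $\|a-Y^r\|\le\Lambda\tau_r$ and $\|\sigma(a)\|\le\Lambda\tau_r^4\le h^2$. Since $\|Y^r-x\|\le\|A\|\Lambda h$, we have $a\in\mathcal D$. By (12), Lemma 4 applies to every pair $(a_i,c_i)$. Comparing (9) with (11), we obtain
$$Y^{r+1}=\mathcal T(a)+B(x)\sigma(a)+O(h\tau_r)=\mathcal T(a)+O(h\tau_r).$$
Furthermore $\|\mathcal T(a)-Y^*\|=O(h)\|a-Y^*\|=O(h\tau_r)$. As $h\tau_r=h^{1/2}\tau_{r+1}$, a small $h_0$ ensures
$$\|Y^{r+1}-Y^*\|\le\tau_{r+1}/(2\Lambda^2).$$
Since $\sigma(Y^*)=0$, this implies (13) for $r+1$. For $r+1=R$, it gives the stated error bound. ∎

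**Theorem 3** *Let $p\ge1$. Let $y:[0,T]\to M$ be a sliding solution on a regular sliding manifold whose local maps $f$ are $C^p$. Take $k=p$, $\varepsilon=h^{p+1}$ and $L$ sufficiently large. Set $x_0=y(0)$ and $x_{j+1}=\Psi_{h,\varepsilon}(x_j)$. Then, as $h\to0$,*
$$\max_{jh\le T}|x_j-y(jh)|=O(h^p),\qquad\mathrm{dist}(x_j,M)\le h^{p+1}.$$
*Each step has at most $16p(p+1)^2L\ln(1/h)$ stages.*

**Proof** Cover the arc by the interiors of finitely many sets $U_0$, with a common $\Lambda$. Let $\varphi_t$ be the sliding flow. Suppose that $|x_j-\bar x_j|\le\varepsilon$ for some $\bar x_j\in M$ close to the arc; initially $\bar x_0=x_0$. Then Theorem 2 applies at $x_j$. Set $\bar x_{j+1}=Y_k^*$, so that $|x_{j+1}-\bar x_{j+1}|\le\varepsilon$.

The points $\hat Y_i=\varphi_{\xi_ih}(\bar x_j)$ lie on $M$, and $\hat Y\in\mathcal D$. By (3),
$$\hat Y=x_j+hAf(\hat Y)+O(h^{p+1}).$$
Hence $c(\hat Y)=f(\hat Y)+O(h^p)$. Since $Qf=0$, we get $\mathcal T(\hat Y)=\hat Y+O(h^{p+1})$. The contraction property gives $Y^*=\hat Y+O(h^{p+1})$, and therefore
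$$|\bar x_{j+1}-y((j+1)h)|\le e^{\Lambda h}|\bar x_j-y(jh)|+O(h^{p+1}).$$
Summation gives the error bound. For small $h$, that bound keeps $\bar x_j$ close to the arc and completes the induction. The stage count is (10). ∎

The thresholds on $h$ and the error constants do not depend on $L$. Thus even a bound on $\Lambda$ is unnecessary if $L$ is allowed to grow, arbitrarily slowly, as $h\to0$. A single family of tableaux then has order $p$ on every arc covered by Theorem 3.

### 3.4 Minimal number of stages

For $|a|\le1/2$, consider the planar field
$$F_a(t,v)=\big(1,\,-\mathrm{sgn}(v-at)\big),\qquad\mathrm{sgn}\,0=1.$$
It satisfies the assumptions with $\sigma=v-at$, $B=(0,1)^T$, $W(z)=2|z|$ and $\Lambda=2$. From the origin, both the exact solution and the implicit Euler step reach $(h,ah)$.

**Theorem 4** *The following bounds hold for explicit Runge–Kutta methods with arbitrary real coefficients, started at the origin.*

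*(a) A method whose one-step error is at most $\varepsilon$ on every $F_a$ has $s\ge\log_2(h/\varepsilon)-1$. A family of methods whose error is $O(h^p)$ on each $F_a$ has $s(h)\ge(p-1)\log_2(1/h)-O(1)$.*

*(b) Let $0<\gamma\le1$, $h\le\gamma/4$ and $\varepsilon\le h^8$. Suppose that a method is within $\varepsilon$ of the sliding implicit Euler step for every field, in every dimension, that has such a step and satisfies Assumptions 1 and 2 with $U=\mathbb R^n$, $\sigma(0)=0$ and $\Lambda=2/\gamma$. Then*
$$s\ge\frac1{16\gamma}\,\frac{\ln^2(1/\varepsilon)}{\ln(1/h)}.$$

**Proof** (a) The fields $F_a$ take the same two values. A method therefore has at most $2^s$ different results as $a$ varies. The set of $a$ with error at most $\varepsilon$ has measure at most $2^{s+1}\varepsilon/h$, which proves the first claim.

For the second claim, there is an integer $C$ and a set of parameters $a$ of positive outer measure on which the error is at most $Ch^p$ for all $h\le1/C$. Apply the same measure bound.

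(b) Write $\varepsilon=h^\ell$ and $J=\lceil\ell\rceil-1$, so that $h^J>\varepsilon$. Let $x=(w,v)\in\mathbb R^J\times\mathbb R^s$ and $\sigma(x)=v$. Define $F=(\phi,u)$ by
$$\phi_1=1,\qquad\phi_{j+1}=\big(\min\{w_j,h^j\}-2^{-j}|v|\big)_+,\qquad u=-\gamma\frac v{|v|}+\zeta(x).$$
Here $v/|v|=0$ at $v=0$, and $\zeta$ will satisfy $\zeta(x)\perp v$ and $|\zeta|\le1$. Any such field satisfies the assumptions, with $f=(\phi(w,0),0)$ and $W(z)=|z|/\gamma$. Its sliding implicit Euler step is $w_j=h^j$, $v=0$.

We define $\zeta$ while running the method. Number the distinct stage points $Z_1,Z_2,\dots$ in order of first appearance, and set $\zeta(Z_i)=e_i$, the $i$th coordinate vector. Inductively, the $v$-part of $Z_i$ lies in the span of $e_1,\dots,e_{i-1}$, so it is orthogonal to $e_i$. Extend $\zeta$ by $\zeta=\sum_i\chi_i\Pi_ve_i$. Here $\Pi_v$ projects orthogonally onto $v^\perp$, and the $\chi_i$ are bump functions with values in $[0,1]$, disjoint supports and $\chi_i(Z_i)=1$.

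We first show that a stage close to $M$ can give only a small weight to recent evaluations. Write $Z_i=(w,v)=\sum_{l<i}b_lF(Z_l)$. The $l$th coordinate of $u(Z_{l'})$ is $0$ for $l'<l$ and $1$ for $l'=l$. Its modulus is at most $\gamma$ for $l'>l$. Hence $|b_l|\le|v|+\gamma\sum_{l'>l}|b_{l'}|$, and backward induction gives
$$\sum_{l'\ge l}|b_{l'}|\le\gamma^{-1}e^{\gamma(i-l)}|v|.\tag{14}$$

Let $i_j$ be the first index with $\phi_j(Z_{i_j})\ne0$. The result of the method must have $w_J\ne0$, so $i_J$ exists. Suppose that $i_{j+1}$ exists. At that stage $w_j>2^{-j}|v|$, so $i_j$ exists and is smaller. Since $0\le\phi_j\le h^{j-1}$, inequality (14) gives
$$2^{-j}|v|<w_j\le h^{j-1}\gamma^{-1}e^{\gamma(i_{j+1}-i_j)}|v|.$$
In particular $v\ne0$. For $j\ge2$, the conditions on $h$ now give
$$e^{\gamma(i_{j+1}-i_j)}>\frac\gamma{4h}(2h)^{-(j-2)}\ge h^{-(j-2)/2}.$$
Take logarithms and sum over $j=2,\dots,J-1$. This yields $s\ge(J-2)(J-3)\ln(1/h)/(4\gamma)$. Finally, $(J-2)(J-3)\ge(\ell-3)(\ell-4)\ge\ell^2/4$ for $\ell\ge8$. ∎

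Fix $\Lambda\ge2$ and let $h$ be small. Part (a) covers $h^8\le\varepsilon\le h^2$, and part (b) covers smaller $\varepsilon$. Together with Theorem 2, they show that the least number of stages needed to reproduce implicit Euler within $\varepsilon\le h^2$, uniformly in the dimension, is
$$\Theta\!\left(\frac{\log^2(1/\varepsilon)}{\log(1/h)}\right).$$
Part (b) also shows that the cost must grow when the attraction speed $\gamma$ tends to zero.

Theorem 3 cannot be extended to arbitrary changes of mode. For $\dot t=1$, $\dot v=\mathrm{sgn}(t-t_0)$, the stage times do not depend on $t_0$. They leave a gap of length at least $h/(s+1)$ in the step. Moving $t_0$ within this gap changes the exact solution but not the numerical one. Such crossings require step-size control or event location.

## 4 Discretization of hybrid steepest descent

Consider the program
$$\min_x\ q(x)\quad\text{subject to}\quad g(x)\le0,\tag{15}$$
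where $q$ and the finitely many $g_i$ are convex and $C^2$. With $I(x)=\{i:g_i(x)\ge0\}$, define
$$F(x)=\begin{cases}-\nabla q(x)&\text{if }g(x)\le0,\\[2pt]-\dfrac1{|I(x)|}\displaystyle\sum_{i\in I(x)}\nabla g_i(x)&\text{otherwise.}\end{cases}\tag{16}$$
This is the law of [11] with the sum replaced by a mean. The two laws have the same direction at every point, and they coincide for one constraint. The rescaling is needed because, with the sum, Filippov's definition does not in general determine the speed of sliding along two or more constraints.

**Lemma 5** *Let $y_0$ be feasible, and let $\sigma$ collect the constraints active at $y_0$. Suppose that their gradients are independent and that $\lambda=-(GG^T)^{-1}G\nabla q$ has positive entries at $y_0$. Then (16) satisfies Assumptions 1 and 2 near $y_0$, with*
$$f=-\frac{\nabla q+G^T\lambda}{1+\mathbf 1^T\lambda}.\tag{17}$$

**Proof** Let $E=\nabla q\,\mathbf 1^T-G^T$. The matrix $GE=-GG^T(I+\lambda\mathbf 1^T)$ is invertible near $y_0$. Put $B=E(GE)^{-1}$, so that $PE=0$. Both $F$ and the vector (17) lie in $-\nabla q+\mathrm{range}\,E$, and the latter lies in $\ker G$. Hence $PF=f$.

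Let $\Gamma=GG^T$ and $\lambda$ now be evaluated at $y_0$. Let $W$ be the gauge of the ellipsoid
$$\{z:(z+\mathbf 1)^T\Gamma^{-1}(z+\mathbf 1)\le b\}.$$
Choose $b$ so large that $0$ is interior and that $\lambda^T(z+\mathbf 1)\le-1$ at every boundary point $z\le0$. At a boundary point, $\nabla W(z)$ is a positive multiple of $\nu=\Gamma^{-1}(z+\mathbf 1)$. At $y_0$ we have
$$-\nu^TG\nabla g_i=-(z_i+1)\le-1\ \text{ if }z_i\ge0,\qquad-\nu^TG\nabla q=\lambda^T(z+\mathbf 1)\le-1\ \text{ if }z\le0.$$
By compactness and continuity, a multiple of $W$ satisfies Assumption 2 near $y_0$. ∎

For $C^{p+1}$ data, Theorem 3 therefore gives order $p$ on every compact arc with a constant active set, independent active gradients and positive multipliers.

To start from an arbitrary point, we must also bring the state into the zone $|\sigma|\le\kappa h$ of Theorem 2. This is done by mixing two step lengths. Take $k=1$, and let $\Phi_{h,\varepsilon}$ consist of $L^2-L$ short substeps followed by one longer substep:
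$$\Phi_{h,\varepsilon}=\Psi_{h/L,\,\varepsilon}\circ\big(\Psi_{h/L^2,\,\varepsilon}\big)^{L^2-L}.\tag{18}$$
This is again an explicit Runge–Kutta method with step $h$. It has at most $16L^3\ln^2(1/\varepsilon)/\ln(1/h)$ stages.

**Definition** A solution $x^*$ of (15) is *nondegenerate* if the active gradients are independent, their multipliers are positive, and the Hessian of the Lagrangian is positive definite on $\ker G(x^*)$.

**Theorem 5** *Let (15) have a nondegenerate solution $x^*$, and let $L$ be sufficiently large. For every $r>0$, there are $h_0,T,C,\mu>0$ with the following property. Let $h\le h_0$, $0<\varepsilon\le(h/L^2)^2$ and $|x_0-x^*|\le r$. Then the iterates $x_{j+1}=\Phi_{h,\varepsilon}(x_j)$ for the field (16) satisfy, whenever $jh\ge T$,*
$$\max_ig_i(x_j)\le C\varepsilon,\qquad q(x_{j+1})\le q(x_j)+C\varepsilon,\qquad|x_j-x^*|\le Ce^{-\mu jh}+C\varepsilon/h.$$

**Proof** Apply Lemma 5 at $x^*$, where $f(x^*)=0$. Let $H$ be the Hessian of the Lagrangian at $x^*$. For $y\in M$, both $G(y)(y-x^*)$ and $G(x^*)(y-x^*)$ are $O(|y-x^*|^2)$. Therefore
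$$\big(\nabla q(y)+G(y)^T\lambda(y)\big)^T(y-x^*)=(y-x^*)^TH(y-x^*)+o(|y-x^*|^2),$$
and nondegeneracy gives $\mu,d>0$ with
$$f(y)^T(y-x^*)\le-3\mu|y-x^*|^2\qquad(y\in M,\ |y-x^*|\le6d).\tag{19}$$
We may assume that this ball of radius $6d$ lies in $U_0$ and that the inactive constraints are negative on it. Below, $x\mapsto x^+$ denotes one substep, of length $t\le h$.

*Step 1: approach.* The solution is unique. By convexity and compactness, there is $\eta>0$ such that $q(y)\ge q(x^*)+2\eta$ for all feasible $y$ with $|y-x^*|\ge d$. Independence of the active gradients provides a point $z$ with $g(z)<0$, $|z-x^*|\le d$ and $q(z)\le q(x^*)+\eta$. Put $\gamma=\min\{\eta,-\max_ig_i(z)\}$. The gradient inequality, applied in either case of (16), gives
$$F(y)^T(y-z)\le-\gamma\qquad\text{whenever }|y-x^*|\ge d.$$
By Lemma 1, a substep with $3d\le|x-z|\le r+4d$ satisfies, for small $h_0$,
$$|x^+-z|^2\le|x-z|^2-2\gamma t+O(t^2)\le|x-z|^2-\gamma t.$$
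If $|x-z|<3d$, then $|x^+-z|\le4d$. After a time bounded in terms of $r$, all substeps therefore start and end within $5d$ of $x^*$.

*Step 2: capture.* This step is void if no constraint is active. From now on, the stages of a substep satisfy $|\sigma(Z_i)-\sigma(x)|\le\bar\alpha\Lambda^2t$, and
$$\sigma(x^+)=\sigma(x)+t\Big(\sum_i\beta_iG(Z_i)F(Z_i)+O(t)\Big).$$
With $C_1=C_0\bar\alpha\Lambda^2$, Lemma 2 yields
$$W(\sigma(x^+))\le\max\{W(\sigma(x))-t/2,\ C_1t\}.\tag{20}$$
Take $L\ge\max\{L_0,4C_1,\Lambda C_1/\kappa\}$. Over a complete step, (20) gives
$$W(\sigma(x_{j+1}))\le\max\{W(\sigma(x_j))-h/2,\ h/4\}.$$
So $W(\sigma(x_j))\le h/4$ after a further bounded time.

The next short substeps have total length at least $h/2$. By (20), they end with $W\le C_1h/L^2$, and hence with $|\sigma|\le\kappa h/L$. Theorem 2 thus applies to the longer substep, which ends within $\varepsilon$ of $M$. Since $\Lambda\varepsilon\le\kappa h/L^2$ for small $h_0$, the theorem applies to every later substep as well. This proves the bound on $g$.

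*Step 3: convergence.* Let $\bar x$ and $Y$ be the implicit results associated with two consecutive substeps after capture. Put $\Delta=Y-\bar x$, which is $O(t)$. Equations (2) and (4) give $P(Y)\Delta=tf(Y)+O(\varepsilon)$. Both points lie on $M$, so $Q(Y)\Delta=O(|\Delta|^2)$. It follows that $|\Delta|=O(t|f(Y)|+\varepsilon)$, and then
$$\Delta=tf(Y)+O\big(\varepsilon+t^2|f(Y)|^2\big).\tag{21}$$

By (17), $\nabla q^Tf\le-|f|^2$. Convexity and (21) therefore give $q(Y)-q(\bar x)\le\nabla q(Y)^T\Delta\le O(\varepsilon)$.

Next, take the inner product of (21) with $Y-x^*$. Using (19) and $|f(Y)|\le\Lambda|Y-x^*|$, we obtain for small $h_0$
$$(1+2\mu t)|Y-x^*|\le|\bar x-x^*|+O(\varepsilon).$$
A complete step has at most $L^2$ substeps, and each iterate is within $\varepsilon$ of its implicit result. Hence
$$q(x_{j+1})\le q(x_j)+O(L^2\varepsilon),\qquad|x_{j+1}-x^*|\le e^{-\mu h}|x_j-x^*|+O(L^2\varepsilon).$$
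Summing the last recursion completes the proof. ∎

After the transient, the requirements formulated in [11] (lasting feasibility, descent and convergence) hold up to a tolerance that is chosen independently of the sampling period. The update is time-invariant and carries no state besides $x$.

At fixed $h$, accuracy $\delta$ costs $O(\log^3(1/\delta))$ evaluations of (16). We do not claim a record for optimization in general, where adaptive methods that use function values reach nearly linear or linear rates [6], [21]. Theorem 5 shows that a fixed explicit discretization of the switching law already has polylogarithmic cost.

## 5 A worked example

The selection block can be followed exactly on the program
$$\min_x\ \tfrac12x_2^2-\lambda x_1\quad\text{subject to}\quad x_1\le0,$$
with an unknown multiplier $\lambda\in[1/2,2]$. The field is $(\lambda,-x_2)$ at feasible points and $(-1,0)$ elsewhere. Sliding gives the weight $1/(1+\lambda)$ to the first value.

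Take $L=3$, a point $a$ on the boundary and $c=0$. Let $z_j$ be the first coordinate of $\rho^{-j}S_j$. Then (7) becomes
$$z_{j+1}=\begin{cases}(3z_j+\lambda)/2&\text{if }z_j\le0,\\(3z_j-1)/2&\text{if }z_j>0.\end{cases}$$
This map leaves $[-\lambda,1]$ invariant. Let $\omega$ be the total weight of the feasible probes in (8). The first coordinate of (8) reads $\lambda\omega-(1-\omega)=\rho^Nz_N/(1-\rho^N)$. Therefore
$$\Big|\omega-\frac1{1+\lambda}\Big|\le\frac{(2/3)^N}{1-(2/3)^N}.$$
With 60 evaluations, the error is below $3\cdot10^{-11}$ for every $\lambda$ in the interval. Sixty equal Euler substeps can only produce multiples of $1/60$, so their error is at least $1/120$ for some $\lambda$.

The two-constraint example of [11] is covered by Theorem 5. Its solution is a nondegenerate vertex near $(15.87,\,8.16)$, with multipliers near $2.61$ and $0.12$.

## 6 Conclusion

On a regular sliding mode, an explicit Runge–Kutta method can reproduce the implicit step at polylogarithmic cost without knowing where the field switches. We have determined the number of stages needed for implicit Euler up to a constant factor. On smooth regular arcs, logarithmically many stages are necessary and sufficient for each order above one. For the rescaled hybrid steepest descent law on a nondegenerate program, the final oscillation can be made as small as desired without reducing the sampling period.

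The analysis assumes exact arithmetic, and its constants have not been optimized. It also assumes that the field can be evaluated at trial points, as in optimization and simulation but not when a physical plant is being sampled. Two questions remain open: whether piecewise smooth structure allows the same accuracy as a multiplier tends to zero, and how the minimal number of stages depends on the order $p$.
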